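\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\even}{\ensuremath{\mathsf{Even}}\xspace}
\newcommand{\odd}{\ensuremath{\mathsf{Odd}}\xspace}
\newcommand{\pl}{\ensuremath{\mathcal{P}}\xspace}

\title{A Short Proof that Fixpoint Iteration Solves Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruse, Falk and Lange showed that nested fixpoint iteration finds the winning regions of a finite parity game,
and that positional winning strategies for both players can be recovered from the moves it considers on the way.
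We give a short, self-contained proof. The run is read as a single sequence of rounds, each labelled with the
index of the variable that it updates. Call a round valid for a player if, from that round on, the running maximum
of the labels never has the player's parity. At each of her nodes, she takes the move from the first valid round
that offers one. A lemma with two cases and a counting argument show that this wins on her whole winning region.
The argument uses no induction on priorities, no auxiliary game and no lexicographic order, and it assumes neither
determinacy nor the correctness of the Walukiewicz formulas. Monotonicity and one routine induction are needed only
to show that the run ends and to bound its cost.
\end{abstract}

\section{Introduction}

Parity games underlie model checking for the modal $\mu$-calculus and the synthesis of reactive systems. Both
applications need strategies as well as winners, since a strategy is what provides the counterexample or the
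controller.

The winning regions of a parity game are described by a nested fixpoint formula \cite{EJ91,Wal96}, so one can
compute them by plain iteration. Bruse, Falk and Lange \cite{BFL14} studied the resulting algorithm. Their main
result is that it finds the winning regions in time $\mathcal O(e\cdot n^d)$, for $n$ nodes, $e$ edges and $d$
priorities, and that the moves recorded during its run contain winning strategies for both players. Their proof takes
the correctness of the formula and positional determinacy from the literature. It attaches a vector of counters to each
recorded move, relates these vectors to a finite pay-off game, and obtains strategies that are eventually
positional. A search through the recorded data then makes them positional.

More direct proofs are known. Hofmann and Rue{\ss} \cite{HR14} construct strategies for $\mu$-calculus model
checking by induction on the formula. Fijalkow \cite{Fij18} presents a recursive fixpoint argument on games with
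terminal nodes. Closest to this paper, and the simplest treatment of this algorithm that we know, is the work of
van Dijk and Rubbens \cite{DR19}. They prove a three-part invariant by induction on priorities. The inductive
step distinguishes the two players, and for one of them a second induction, over the iterations, glues partial
strategies together. To compute the strategies they freeze certain nodes, and a further lemma shows that this
preserves the result. Lapauw, Bruynooghe and Denecker \cite{LBD20,LBD21} instead maintain a justification
graph and show that each update preserves a safety invariant.

These proofs build a strategy in stages, so they have to say in what sense each unfinished strategy is correct, and
to carry that statement through the nested iterations. Here the strategy is defined once, from the finished run, and
is checked one move at a time. Each node gets a single number as its rank, namely the number of a round. To check
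a move to a node of priority $p$, we look at one other round: the previous round that writes to the variable $X_p$,
or the next one that tests it. This is Lemma~\ref{lem:move}. Together with the count in Theorem~\ref{thm:main} it
proves that the regions and the strategies are both correct.

Two ideas are borrowed. Ranking a node by the first approximant that contains it is the idea behind signatures
\cite{SE89,EJ91,Wal96} and progress measures \cite{Jur00}. Our rank can be seen as a signature flattened to a
point in time, and our final count is the usual descent argument. The principle of keeping the first choice in a
least fixpoint iteration and the last choice in a greatest one appears in \cite{HR14,DR19}. What we add is the
description of the right rounds by running maxima, which lets the signature conditions be read directly off the
program text.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:alg} presents the algorithm and bounds its running time.
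Section~\ref{sec:strat} proves the main theorem and gives a small procedure that outputs the strategies. This
procedure replaces the search of \cite{BFL14}, which we do not analyse. We also recover both theorems of
\cite{BFL14} on the pay-off game, although our proof does not use them. Section~\ref{sec:prac} treats two
optimisations.

\section{Preliminaries}
\label{sec:prel}

\subsection{Parity Games}

A \emph{parity game} $\mathcal G=(V,V_\even,V_\odd,E,\Omega)$ consists of a finite directed graph $(V,E)$ without
dead ends, a partition of $V$ into the nodes owned by the players \even and \odd, and a \emph{priority} function
$\Omega\colon V\to\{0,\dots,d-1\}$. We fix such a game and put $n=|V|\ge 1$ and $e=|E|$. In time bounds we assume
$d\le n+1$, which the usual compression of priorities always achieves.

A \emph{play} is an infinite path, in which the owner of each node picks the next one. \even wins it if the
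largest priority seen infinitely often is even, and \odd wins it otherwise. A \emph{strategy} for a player \pl
selects a successor for each finite path that ends in $V_\pl$. It is \emph{positional} if the selection depends
only on the last node, and \emph{eventually positional} if this holds for all sufficiently long paths. In
particular, positional strategies are eventually positional. A strategy \emph{wins from} $v$ if \pl wins all plays
from $v$ that follow it. The \emph{winning region} $W_\pl$ consists of the nodes from which some strategy of
\pl wins. Playing two strategies against each other shows that $W_\even\cap W_\odd=\emptyset$. We use no other
fact about parity games.

\subsection{Nested Fixpoints}

For $X_0,\dots,X_{d-1}\subseteq V$ let
\begin{align*}
\Psi(X_0,\dots,X_{d-1}) \;=\;{}& \{v\in V_\even \mid u\in X_{\Omega(u)} \text{ for some successor $u$ of $v$}\}\\
 {}\cup{}& \{v\in V_\odd \mid u\in X_{\Omega(u)} \text{ for every successor $u$ of $v$}\}.
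\end{align*}
Let $I_i=V$ for even $i$ and $I_i=\emptyset$ for odd $i$. Put $F_0=\Psi$, and let
$F_{i+1}(X_{i+1},\dots,X_{d-1})$ be the result of applying the map
\begin{equation}\label{eq:iter}
Z\;\mapsto\; F_i(Z,X_{i+1},\dots,X_{d-1})
\end{equation}
$n$ times to $I_i$. Each $F_i$ is monotone, being a composition of monotone maps. The iterates of \eqref{eq:iter}
on $I_i$ therefore form an increasing or decreasing chain, and the $n$-th is a fixpoint. The set $F_d$ is the value
of the Walukiewicz formula $\cdots\nu X_2.\mu X_1.\nu X_0.\Psi$.

\section{The Fixpoint Iteration Algorithm}
\label{sec:alg}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State $X_i\gets I_i$ for all $i<d$
\Loop
  \State $Y\gets\Psi(X_0,\dots,X_{d-1})$ \label{line:eval}
  \State $\ell\gets$ the least $i$ with $X_i\ne Y$, or $\infty$ if there is none \label{line:level}
  \State \textbf{if} $\ell=\infty$ \textbf{then return} $Y$
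  \State $X_\ell\gets Y$; \quad $X_i\gets I_i$ for all $i<\ell$ \label{line:update}
\EndLoop
\end{algorithmic}
\caption{Fixpoint iteration.}
\label{alg:fp}
\end{algorithm}

Algorithm~\ref{alg:fp} is Algorithm~1 of \cite{BFL14}. The inner loop there passes the new value outwards until
it changes a variable, and lines \ref{line:level}--\ref{line:update} state the net effect of that loop. We call
one pass through our loop a \emph{round}, and the value of $\ell$ its \emph{level}. The running time is bounded in
the standard way.

\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:fp} stops after at most $(n+1)^d$ rounds and takes time $\mathcal O(e\cdot n^d)$.
\end{proposition}

\begin{proof}
Whenever $X_j=I_j$ for all $j<i$, the algorithm goes on to reach a round of level at least $i$, and the first such
round has $Y=F_i(X_i,\dots,X_{d-1})$. This is trivial for $i=0$. If it holds for $i$, then from $X_j=I_j$ for all
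$j\le i$ the successive rounds of level at least $i$ compute the iterates of \eqref{eq:iter}, until a value is
repeated and the level exceeds $i$. This takes at most $n+1$ such rounds, and proves the claim for $i+1$.

Hence the algorithm returns $F_d$, and at most $(n+1)^{d-i}$ rounds have level at least $i$. Only these rounds
compare or overwrite $X_i$, at cost $\mathcal O(n)$. Line~\ref{line:eval} costs $\mathcal O(e)$, and $e\ge n$.
The total is $\mathcal O(e\,(n+1)^d)$, and $(n+1)^d\le 4n^d$ for $d\le n+1$.
\end{proof}

\section{Reading Winning Strategies off the Run}
\label{sec:strat}

\subsection{Decisions and Valid Rounds}

Number the rounds $1,\dots,T$. Let $X^t_p$ be the value of $X_p$ at the start of round $t$, and let $Y^t$ and
$\ell_t$ be the values computed in that round. Thus $\ell_T=\infty$, which counts as neither even nor odd.

As in \cite[Algorithm~2]{BFL14}, evaluating $\Psi$ in round $t$ yields \emph{decisions}. For each
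$v\in V_\even\cap Y^t$ the decision is a successor $u\in X^t_{\Omega(u)}$, and for each $v\in V_\odd\setminus Y^t$
it is a successor $u\notin X^t_{\Omega(u)}$. Ties are broken arbitrarily. A node may receive different decisions
in different rounds, and the task is to pick one.

\begin{definition}\label{def:valid}
For $t\le k\le T$ let $m(t,k)=\max\{\ell_t,\dots,\ell_k\}$. Round $t$ is \emph{valid for} \even if none of
$m(t,t),\dots,m(t,T)$ is even, and \emph{valid for} \odd if none of them is odd.

For $v\in V_\pl$, let $\sigma_\pl(v)$ be the first decision for $v$ that is made in a round valid for \pl, or an
arbitrary successor if there is none.
\end{definition}

Informally, a new maximum of even level signals that an optimistic assumption in force in round $t$ has been
withdrawn. The last round is valid for both players.

\begin{example}
It is shown in \cite{BFL14} that the first and the last decision for a node can both lose. Here is a game with
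a shorter run in which this happens. \even owns all four nodes $a,b,c,z$, whose priorities are $1,2,0,1$. There are
loops at $a$, $c$ and $z$, and edges $(a,b)$, $(a,c)$ and $(b,z)$. A positional strategy wins from $a$ only if it
moves to $c$. Every round has $Y=\{a,c\}$, and with ties broken alphabetically the run is as follows.
\[
\begin{array}{l|cccccccc}
\text{round} & 1&2&3&4&5&6&7&8\\ \hline
\text{level} & 0&1&0&2&0&1&0&\infty\\
\text{decision for } a & b&b&a&a&c&c&a&a
\end{array}
\]
The rounds valid for \even are $6$ and $8$, so $\sigma_\even(a)=c$.
\end{example}

\subsection{The First Valid Decision Wins}

We argue for \even, and ``valid'' means valid for her. Let $U$ be the union of the sets $Y^t$ over all valid
rounds $t$, so that $Y^T\subseteq U$. The \emph{rank} $r(v)$ of $v\in U$ is the first valid round $t$ with
$v\in Y^t$. If $v\in V_\even$, then $\sigma_\even(v)$ is the decision from this round. Call an edge $(v,u)$
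\emph{allowed} if $v\in V_\odd$ or $u=\sigma_\even(v)$.

It helps to picture a wall of height $\ell_k$ between rounds $k$ and $k+1$. The lemma says that, on a move to
priority $p$, the rank can go forward only over walls lower than $p$. If $p$ is odd, it must go back over a wall
of height $p$.

\begin{lemma}\label{lem:move}
Let $v\in U$, let $(v,u)$ be an allowed edge, and let $p=\Omega(u)$. Then $u\in U$, and
\begin{enumerate}
\item[(a)] $\ell_k<p$ for all $k$ with $r(v)\le k<r(u)$;
\item[(b)] if $p$ is odd, then $\ell_k=p$ for some $k$ with $r(u)\le k<r(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=r(v)$. Since $v\in Y^t$ and the edge is allowed, $u\in X^t_p$. Note that rounds of level below $p$ leave
$X_p$ unchanged.

\emph{Suppose $p$ is even.} Let $s\ge t$ be the first round with $\ell_s\ge p$. It exists because $\ell_T=\infty$.
For $k\ge s$ we have $m(s,k)=m(t,k)$, so $s$ is valid. In particular $\ell_s$ is not even. Hence $\ell_s>p$, and
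line~\ref{line:level} gives $Y^s=X^s_p=X^t_p\ni u$. So $u\in U$ and $r(u)\le s$, and (a) follows from the choice
of $s$.

\emph{Suppose $p$ is odd.} Since $X^t_p\ne\emptyset=I_p$, the last assignment to $X_p$ before round $t$ was
$X_p\gets Y^s$, in a round $s<t$ of level $p$. All rounds strictly between $s$ and $t$ have level below $p$. Thus
$m(s,k)=p$ for $s\le k<t$ and $m(s,k)=\max\{p,m(t,k)\}$ for $k\ge t$, so $s$ is valid. As $u\in X^t_p=Y^s$, we get
$u\in U$ and $r(u)\le s<t$. So (b) holds with $k=s$, and (a) is vacuous.
\end{proof}

\begin{theorem}\label{thm:main}
On every finite parity game, Algorithm~\ref{alg:fp} returns $W_\even$, and the complement of this set is $W_\odd$.
For each player \pl, and however ties are broken, the positional strategy $\sigma_\pl$ wins from every node
of $W_\pl$.
\end{theorem}

\begin{proof}
Take a play that starts in $Y^T$ and follows $\sigma_\even$. By Lemma~\ref{lem:move} it stays in $U$. Suppose that
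the largest priority $q$ seen infinitely often is odd, and put
\[
N(v)\;=\;|\{k<r(v)\mid \ell_k=q\}|.
\]
From some point on, the play sees no priority above $q$. From then on $N$ never increases, by (a), and it decreases
on every move to a node of priority $q$, by (b). A natural number cannot do this infinitely often. Hence
$\sigma_\even$ wins from all of $Y^T$.

Now complement all the sets $X^t_p$ and $Y^t$. This leaves the levels unchanged. It exchanges the two players in
the definitions of $\Psi$ and of decisions, and it exchanges the two parities in the definition of $I_p$. So the
same argument, with players and parities exchanged, shows that $\sigma_\odd$ wins from all of $V\setminus Y^T$.
As the winning regions are disjoint, $W_\even=Y^T$ and $W_\odd=V\setminus Y^T$.
\end{proof}

Since $Y^T=F_d$, the theorem also gives positional determinacy and the correctness of the Walukiewicz formulas for
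finite games.

\subsection{Computing the Strategies During the Run}

Validity refers to later rounds, but there is no need to store the run. It suffices to keep one candidate
decision $\mathit{str}[v]$ per node, initially $\bot$, and the largest level $M[v]$ seen since it was made.
Algorithm~\ref{alg:str} does this. The bookkeeping is essentially the freezing of van Dijk and Rubbens \cite{DR19},
except that it only observes the iteration and does not alter it.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\ForAll{$v$ with $\mathit{str}[v]=\bot$ that receive a decision $u$ in this round}
  \State $\mathit{str}[v]\gets u$; \quad $M[v]\gets\ell$
\EndFor
\ForAll{$v$ with $\mathit{str}[v]\ne\bot$}
  \State $M[v]\gets\max\{M[v],\ell\}$
  \State \textbf{if} $M[v]$ has the parity of the owner of $v$ \textbf{then} $\mathit{str}[v]\gets\bot$
\EndFor
\end{algorithmic}
\caption{Keeping the first valid decision. To be inserted after line~\ref{line:level} of Algorithm~\ref{alg:fp}.}
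\label{alg:str}
\end{algorithm}

\begin{proposition}\label{prop:online}
On termination, $\mathit{str}[v]=\sigma_\pl(v)$ for both players \pl and all $v\in V_\pl\cap W_\pl$. Hence both
regions and both strategies are computed in time $\mathcal O(e\cdot n^d)$, with one extra node and one extra level
stored per node.
\end{proposition}

\begin{proof}
By symmetry let $\pl=\even$. A decision stored in round $t$ is erased in the first round $k$ for which $m(t,k)$ is
even, and is kept to the end if $t$ is valid. If it is erased, then $m(t',k)=\ell_k=m(t,k)$ for all $t'$ with
$t\le t'\le k$, so none of these rounds is valid. A decision for $v$ stored before round $r(v)$ comes from an
invalid round, and is therefore erased before round $r(v)$. So the decision of round $r(v)$ is stored and kept. The
extra work is $\mathcal O(n)$ per round.
\end{proof}

\subsection{The Pay-Off Game Revisited}

The proof of the main result is complete. For comparison we now derive the two statements through which it is
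obtained in \cite{BFL14}.

A position of the \emph{pay-off game} is a pair $(v,C)$ of a node and a \emph{credit}
$C=(c_{d-1},\dots,c_0)\in\{0,\dots,n\}^d$. Let $h=\Omega(v)$. If $c_h=0$, the play ends and is won by the player
with the parity of $h$. Otherwise the owner of $v$ picks a successor $u$, and the play continues from $(u,C')$,
where
\[
C'=(c_{d-1},\dots,c_{h+1},c_h-1,n,\dots,n).
\]
The credit decreases lexicographically, so all plays are finite.

For $i=d-1,\dots,0$, let $X^C_i$ be the $c_i$-th iterate of $Z\mapsto F_i(Z,X^C_{i+1},\dots,X^C_{d-1})$ on $I_i$.
By the proof of Proposition~\ref{prop:time}, this is the value of $X_i$ \emph{at moment} $C$, that is, when each
$X_j$ has been updated $c_j$ times since it was last initialised. As in \cite{BFL14}, iterations that stabilise
early are thought of as continuing for $n$ steps.

\begin{proposition}[{\cite[Theorems 8 and 9]{BFL14}}]
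Let $v$ be a node of priority $h$.
\begin{enumerate}
\item[(i)] Player \pl wins $\mathcal G$ from $v$ with an eventually positional strategy if and only if \pl wins the
pay-off game from $(v,(n,\dots,n))$.
\item[(ii)] For every credit $C$, \even wins the pay-off game from $(v,C)$ if and only if $v\in X^C_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both arguments follow \cite{BFL14}, but Theorem~\ref{thm:main} saves one direction of (i).

(i) By Theorem~\ref{thm:main}, exactly one player \pl wins $\mathcal G$ from $v$, and does so with $\sigma_\pl$. At
most one player wins the pay-off game, so it suffices to show that $\sigma_\pl$ wins that too. Suppose a play from
$(v,(n,\dots,n))$ follows $\sigma_\pl$ and ends at priority $p$. Then it has visited priority $p$ on $n+1$
occasions with no larger priority in between. Two of these visits are to the same node. The cycle between them can
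be repeated forever while following $\sigma_\pl$, so $p$ has the parity of \pl.

(ii) We use lexicographic induction on $C$. If $c_h=0$, then $X^C_h=I_h$, as required. Otherwise
$X^C_h=F_h(X^{C'}_h,\dots,X^{C'}_{d-1})$. For $i<h$ the set $X^{C'}_i$ is an $n$-th iterate and hence a fixpoint, so
\[
F_{i+1}(X^{C'}_{i+1},\dots,X^{C'}_{d-1})\;=\;X^{C'}_i\;=\;F_i(X^{C'}_i,\dots,X^{C'}_{d-1}).
\]
Chaining these equations gives $X^C_h=\Psi(X^{C'}_0,\dots,X^{C'}_{d-1})$. By the induction hypothesis, $v$ lies in
this set exactly when \even can force a move from $(v,C)$ to a position that she wins.
\end{proof}

\section{Practical Considerations}
\label{sec:prac}

Two of the optimisations proposed in \cite[Section~5.1]{BFL14} change the run of the algorithm. The first
restricts each $X_i$, and its comparison with $Y$, to the nodes of priority $i$. The second resets only
$X_{\ell-1},X_{\ell-3},\dots$ in line~\ref{line:update}. Because Lemma~\ref{lem:move} does not depend on which
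approximants the variables hold, it covers these variants as well. We do not study their termination or running
time.

\begin{proposition}
With either or both optimisations, every terminating run returns $W_\even$, and each strategy $\sigma_\pl$ of
Definition~\ref{def:valid} wins from all of $W_\pl$.
\end{proposition}

\begin{proof}
Both variants treat the players symmetrically, so only Lemma~\ref{lem:move} needs checking. Its proof asks only
whether a node of priority $p$ belongs to $X_p$, so the first optimisation is harmless. The second affects only the
case of odd $p$, where the rounds strictly between $s$ and $t$ may now also have odd levels above $p$. Then
$m(s,k)$ is odd for $s\le k<t$, and is the maximum of an odd number and $m(t,k)$ for $k\ge t$. So $s$ is still
valid.
\end{proof}

\end{document}
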